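# TRIM: The Exact Error Exponent of r-Round Active Distillation for Classes of Large VC Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much accuracy each round of active distillation can buy. The analysis of the Active Distillation Machine (AID) gains one factor of accuracy per round. It assumes that inputs can be sampled from the region where the surrogate and the black box disagree, and that successive regions are nested. We keep the first assumption and remove the second.

Suppose the black box's predictions lie in a known class of VC dimension $d$ and the population is unknown. The learner holds $N$ unlabeled records and makes $n\ge 2d$ queries in $r$ rounds. For fixed $r$ and $d\ge Cr\ln(2r)$, we prove that the optimal worst-case expected error is $(d/n)^{\kappa}$ up to logarithmic factors, where

$$\kappa=\max_{\ell=0,1,2,\dots}\ \min\Big\{r-\frac{\ell(\ell+1)}2,\ u+\ell\Big\},\qquad u=\frac{\ln(\max\{N,n\}/d)}{\ln(n/d)} .$$

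For $N\le n$ the bounds match up to factors depending only on $r$, and error of order $(d/n)^k$ takes exactly $k(k+1)/2$ rounds, where nesting would give $k$. In particular, two rounds then have the same worst-case rate as passive sampling.

## KEYWORDS

model distillation, random counterexamples, round complexity, minimax lower bounds

## 1 INTRODUCTION

An institution that distills a remote model pays for each record it submits. It also pays for each cycle of refitting its surrogate and collecting new cases on which the surrogate fails. In a hospital, such a cycle may involve a fresh review of the data to be released. It is therefore useful to know what a small number of cycles can achieve.

AID [8] gives an optimistic answer. It refits the surrogate on inputs drawn from the current disagreement region. Its Theorem 3 multiplies the gains of $r$ refits, so the error is the $r$-th power of a passive error bound. For a class of VC dimension $d$ and a budget of $n$ queries, the same reasoning gives expected error $(rd/n)^r$. Three issues remain.

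(1) **Nested Regions Are Assumed.** The gains multiply because a refit is assumed to create no new mistakes. However, a sample from the old disagreement region does not control the refit outside that region.

(2) **No Lower Bound Is Given.** The analysis does not say whether another method could gain more per round, or whether any method can gain as much without nesting.

(3) **Local Data Are Not Counted.** Unlabeled records can warn the learner that a refit changes too many predictions, but their number does not enter the guarantee.

We address these issues for realizable binary prediction, in the worst case over classes and populations. Our contributions are as follows.

(1) **A Method That Needs No Nesting.** TRIM proposes a set of predictions to flip and then spends further rounds removing wrong flips (Section 3.2). It attains the exponent $\kappa$ for every VC class (Theorem 1).

(2) **A Matching Lower Bound.** When $d\ge Cr\ln(2r)$, there is a class on which no learner has a better exponent, whatever surrogates and computation it uses (Theorem 2).

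(3) **The Price of Each Factor of Accuracy.** In this range of $d$, one round buys one factor $d/n$ until the error reaches $d/N$, the resolution of the local data. Further factors cost $2,3,4,\dots$ rounds each (Section 5). Thus AID's exponent $r$ cannot be improved, and with little local data the true exponent is about $\sqrt{2r}$.

## 2 RELATED WORKS

**Learning from random counterexamples** uses the same sampling assumption as AID. Angluin and Dohrn [1] and Braverman et al. [4] study exact learning of finite classes in this model. Bshouty and Gavinsky [5] boost a passive learner with such counterexamples. The closest work is that of Głuch and Urbanke [7], who reach error $\varepsilon$ for every VC class with $d\cdot\mathrm{polylog}(1/\varepsilon)$ queries and $O(\log^3(1/\varepsilon))$ successive refits. They point out that correct predictions need not stay correct, and they query flipped versions of the current classifier to control this. TRIM borrows that device. We know of no earlier tight trade-off between rounds and queries in this model.

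**Boosting** squares a passive error with three fits [12] and raises it to the $k$-th power with $2k-1$ fits [6], up to constants depending on $k$. These methods may filter the population arbitrarily. A counterexample oracle offers less control, because the surrogate cannot abstain on the inputs it has not yet learned. Our lower bound shows that this restriction makes the number of rounds quadratic in $k$. The way TRIM uses unlabeled records comes from learning with positive and unlabeled examples [11].

**Limited adaptivity** has been studied for other sampling problems, such as multi-distribution learning [9]. Hiding a sequence of layers so that each round uncovers only one is a familiar lower-bound strategy in parallel optimization [2]. Our construction follows that strategy. Its particular feature is that each newly discovered group of errors contains its own hidden layers, which are heavier than the errors themselves.

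## 3 METHOD

### 3.1 Definitions and Notations

**Definition 1 (Instance).** The learner knows a class $\mathcal F\subseteq\{0,1\}^X$ of VC dimension at most $d$. An instance consists of an unknown prediction function $f\in\mathcal F$ and an unknown population $\mathcal P$ on $X$. We assume the usual measurability conditions.

**Definition 2 (Query).** A surrogate is a function $g:X\to\{0,1,\bot\}$. Its disagreement region is $\Delta(g)=\{x:g(x)\ne f(x)\}$, and its error is $\mathrm{err}(g)=\mathcal P(\Delta(g))$. Querying $g$ returns $(x,f(x))$ with $x$ drawn afresh from $\mathcal P(\cdot\mid\Delta(g))$, or "none" if $\mathrm{err}(g)=0$.

The value $\bot$ always disagrees, so the query $g\equiv\bot$ returns a passive labeled example. The lower bound permits $\bot$, and TRIM does not use it.

**Definition 3 (Minimax Error).** A learner first receives a pool of $N$ independent unlabeled draws from $\mathcal P$. It then makes at most $n$ queries in $r$ rounds, choosing all queries of a round before seeing their answers. Finally it outputs a binary surrogate $\hat g$. We define

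$$\mathcal E(d,n,N,r)=\sup_{\mathcal F}\ \inf_{\text{learner}}\ \sup_{f,\mathcal P}\ \mathbb E\,\mathrm{err}(\hat g).$$

Throughout, $d,r\ge1$ and $n\ge2d$. We write $\eta=d/n$, $T(\ell)=\ell(\ell+1)/2$ and $x_+=\max\{x,0\}$. The number $u\ge1$ is defined by $\eta^u=d/\max\{N,n\}$. We put $\Lambda=1$ if $N\le n$, and $\Lambda=1+\ln(N/d)$ otherwise. For binary $g$, the surrogate $g\oplus A$ is obtained by flipping $g$ on $A$.

**Soft Labels.** AID observes probabilities and defines its region by $\mathbf D_{\mathrm{KL}}(\text{surrogate}\,\|\,\text{black box})>\zeta$. If the black box has no ties, a binary surrogate with $\zeta=\ln2$ gives exactly $\Delta(g)$, so TRIM can be run in that model.

For the lower bound, let the black box output $(1\pm\gamma)/2$ according to $f$, where $0<\gamma<1$. Soft labels then reveal only $f(x)$. Take any $\zeta<-\frac12\ln(1-\gamma^2)$, so that every wrong prediction lies in the KL region, as AID's argument requires. This covers all $\zeta\le\gamma^2/2$, and AID's choice $\zeta=\gamma^2$ when $\gamma\ge0.9$. At each $x$, at most one label escapes the region. Let $g(x)$ be that label, or $\bot$ if there is none. The KL region is then $\Delta(g)$, so our lower bound applies.

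### 3.2 The TRIM Framework

TRIM uses $b=\lfloor n/r\rfloor$ queries per round and splits the pool into $r$ parts of size $\lfloor N/r\rfloor$. It improves a binary surrogate $g$ in phases. A *phase of depth $j$* calls Module I to obtain a set $A$, calls Module II $j$ times to shrink $A$, and returns $g\oplus A$. It takes $j+1$ rounds.

#### 3.2.1 Module I. Proposing Flips

If $N>n$, query $g$ a total of $b$ times. Among the members of $\mathcal F$ consistent with the answers, choose an $h$ that differs from $g$ on the fewest records in an unused part of the pool. Return $A=\{h\ne g\}$.

If $N\le n$, ignore the pool and return the result of applying Module II to $A=X$.

#### 3.2.2 Module II. Trimming Flips

Make $b$ queries, each equal to $g$ or $g\oplus A$ according to a fair coin. Fit a classifier $h$ to the answers with the one-inclusion rule [10]. Replace $A$ by $A\cap\{h\ne g\}$.

The answers to $g$ protect the flips that are needed, and the answers to $g\oplus A$ expose the flips that are wrong.

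## 4 THEORETICAL ANALYSIS

We ask (**Q1**) what error TRIM achieves in $r$ rounds, and (**Q2**) whether any learner achieves substantially less. Both answers involve the following quantity.

**Definition 4 (Round Exponent).** Let

$$\kappa=\kappa(r,u)=\max_{\ell\in\{0,1,2,\dots\}}\min\{r-T(\ell),\,u+\ell\}. \tag{1}$$

We have $1\le\kappa\le r$. The smallest admissible $\ell$ with $u+\ell\ge x$ is $\lceil x-u\rceil_+$. Hence $\kappa$ is also the largest real $x$ satisfying

$$\lceil x\rceil+T\big(\lceil x-u\rceil_+\big)\le r. \tag{2}$$

### 4.1 Upper Bound Analysis

Put $\lambda=C_1r\Lambda\eta$ and $\alpha=C_1r\Lambda\eta^u$, where $C_1\ge2$ is a sufficiently large absolute constant.

**Lemma 1.** Suppose $\lambda\le1/2$. A phase of depth $j$, started from a surrogate of error $\beta$, returns a surrogate of expected error at most

$$(j+5)\lambda\beta+3\alpha\lambda^j .$$

The first term is the gain that AID expects. The second comes from new mistakes. It does not shrink with $\beta$, so later phases must be deeper. Choosing the depths accordingly answers **Q1** (Sections 7.1 and 7.2).

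**Theorem 1.** There is an absolute constant $C$ such that, for every class of VC dimension at most $d$ and every instance, TRIM with suitable depths uses at most $r$ rounds and $n$ queries and satisfies

$$\mathbb E\,\mathrm{err}(\hat g)\le (Cr^2\Lambda)^{\lceil\kappa\rceil}\,\eta^{\kappa}.$$

### 4.2 Lower Bound Analysis

One might hope to overlap the phases, trimming one group of flips while searching for the next. The answer to **Q2** is that this cannot improve the exponent.

**Theorem 2.** There are absolute constants $c,C>0$ such that, whenever $d\ge Cr\ln(2r)$,

$$\mathcal E(d,n,N,r)\ \ge\ \Big(\frac{c\,\eta}{r\ln(2r)}\Big)^{\kappa}.$$

**Discussion.** Consider the case with no pool, and let $\theta$ be somewhat smaller than $\eta$. The hard instance hides a positive region of mass about $\theta^i$ for each $i$. Inside region $i$ it hides $i$ thin negative sets, called traps, of masses about $\theta,\theta^2,\dots,\theta^i$.

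While the surrogate predicts $0$ on the region, it is correct on the traps and does not see them. Once it flips the region, the heaviest remaining trap supplies almost all counterexamples. Region $i$ therefore takes one round to find and $i$ rounds to clear.

Until it is cleared, either prediction on the region costs about $\theta^i$ or more. This error hides the lighter region $i+1$, so the costs add up to $1+2+\dots+k$. A pool exposes the traps heavier than $d/N$, which accounts for the shift by $u$ in (2). Sections 7.3 and 7.4 give the proof.

## 5 CASE STUDIES

The results are mathematical, so this section evaluates them in three regimes in place of experiments. We assume $d\ge Cr\ln(2r)$.

**Table 1: The optimal exponent $\kappa(r,u)$.**

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $u=1$ (that is, $N\le n$) | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 4 |
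| $u=2$ | 1 | 2 | 2 | 3 | 3 | 3 | 4 | 4 | 4 | 4 |
| $u=3$ | 1 | 2 | 3 | 3 | 4 | 4 | 4 | 5 | 5 | 5 |
| $u\ge r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |

**Case 1. With little local data, the exponent rises only at triangular numbers.**

For $N\le n$, the left side of (2) equals $T(\lceil x\rceil)$ when $x\ge1$. Theorems 1 and 2 give

$$\mathcal E=\Theta_r\big((d/n)^k\big),\qquad k=\Big\lfloor\frac{\sqrt{8r+1}-1}{2}\Big\rfloor .$$

Two rounds give $\Theta(d/n)$, the passive rate. This case is relevant to AID, whose Theorem 3 prescribes $r\le2$ whenever its fitting error is at most $\gamma^2$.

It also follows that nesting cannot be enforced in general. Nested regions, together with the passive guarantee on each region, would give error at most $(rd/n)^r$. For $r\ge2$ and large $n/d$, this contradicts Theorem 2.

**Case 2. Enough unlabeled data replaces nesting.**

By (1), $\kappa=r$ exactly when $u\ge r$. For $r\ge2$ this means $N\ge d(n/d)^r$. AID's exponent is therefore available without nesting precisely when the pool is as large as the passive labeled sample needed for error $(d/n)^r$. A larger pool does not raise the exponent further.

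**Case 3. Polylogarithmic budgets need nearly $\log^2(1/\varepsilon)$ rounds.**

Let $L=\ln(1/\varepsilon)$ be large, $N=0$, $d\ge L^3$, and $n=\lceil dL^a\rceil$ for a fixed $a\ge6$. For $r\le L^2$, the theorems give

$$L^{-(a+3)\kappa}\le\mathcal E\le L^{-\kappa}.$$

The least number of rounds that achieves expected error $\varepsilon$ is thus

$$\Theta_a\Big(\frac{\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\Big).$$

The upper bound holds for every $d$ and improves on the $O(\log^3(1/\varepsilon))$ refits of [7].

## 6 CONCLUSION

We have determined the worst-case error exponent of distillation from disagreement samples, in terms of the numbers of rounds, queries and unlabeled records, when $d\ge Cr\ln(2r)$. AID's gain of one factor per round is optimal, and without nesting it lasts only down to the resolution of the local data. We do not determine the exponent for smaller $d$, or the logarithmic factors when $N>n$. Particular model families may also be easier than the worst case.

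## 7 APPENDIX

### 7.1 Proof of Lemma 1

We use two standard results.

**Fact 1** [10]. From $b$ independent examples labeled by a member of a class of VC dimension at most $d$, the one-inclusion rule returns a binary classifier of expected error at most $d/(b+1)$.

**Fact 2.** Let $\mathcal S$ be a family of sets of VC dimension at most $d$, and let $\hat Q$ be the empirical measure of $M\ge d$ independent draws from $Q$. Then

$$\mathbb E\sup_{S\in\mathcal S}\big(Q(S)-2\hat Q(S)\big)_+\quad\text{and}\quad\mathbb E\sup_{S\in\mathcal S}\big(\hat Q(S)-2Q(S)\big)_+$$

are both $O\big(d(1+\ln(M/d))/M\big)$.

Fact 2 is the integrated form of the Vapnik–Chervonenkis relative deviation bounds [3, Theorem 5.1].

The assumption $\lambda\le1/2$ implies $b\ge d$. We choose $C_1$ so that, when $N>n$, the bound in Fact 2 is at most $\lambda$ for $M=b$ and at most $\alpha$ for $M=\lfloor N/r\rfloor$. We treat "none" as an extra point that every member of $\mathcal F$ labels $0$. Let $E=\Delta(g)$, so that $\mathcal P(E)=\beta$.

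**Module II.** The answers are independent draws from an equal mixture of two distributions. By Fact 1, $h$ has expected error at most $2d/(b+1)\le\lambda$ on each. Since $\Delta(g\oplus A)=(A\setminus E)\cup(E\setminus A)$, we have, conditionally on $A$,

$$\mathbb E\,\mathcal P(E\cap\Delta(h))\le\lambda\beta,\qquad \mathbb E\,\mathcal P\big((A\setminus E)\cap\Delta(h)\big)\le\lambda\big(\mathcal P(A\setminus E)+\beta\big). \tag{3}$$

A point of $E$ is removed from $A$ only if it lies in $\Delta(h)$. A point outside $E$ stays in $A$ only if it lies in $\Delta(h)$.

**Module I.** We claim that the proposed set satisfies

$$\mathbb E\,\mathcal P(E\setminus A)\le\lambda\beta,\qquad \mathbb E\,\mathcal P(A\setminus E)\le4\lambda\beta+3\alpha. \tag{4}$$

If $N\le n$, then $\alpha=\lambda$, and (4) follows from (3) applied to $X$.

Suppose $N>n$. Here $E\setminus A=\Delta(h)\cap E$ and $A\setminus E=\Delta(h)\setminus E$. As $h$ varies over $\mathcal F$, each of these ranges over a family of VC dimension at most $d$. The set $\Delta(h)\cap E$ contains no answer, so Fact 2 gives the first bound.

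Let $\hat{\mathcal P}$ be the empirical measure of the fresh part of the pool, which is independent of $g$. Since $f$ was a candidate for $h$, we have $\hat{\mathcal P}(A)\le\hat{\mathcal P}(E)$. Equivalently, $\hat{\mathcal P}(A\setminus E)\le\hat{\mathcal P}(E\setminus A)$. Applying both parts of Fact 2,

$$\mathbb E\,\mathcal P(A\setminus E)\le2\,\mathbb E\,\hat{\mathcal P}(E\setminus A)+\alpha\le4\,\mathbb E\,\mathcal P(E\setminus A)+3\alpha .$$

This proves (4).

**The whole phase.** By (3), (4) and induction, after $j$ calls to Module II,

$$\mathbb E\,\mathcal P(E\setminus A)\le(j+1)\lambda\beta,\qquad\mathbb E\,\mathcal P(A\setminus E)\le4\lambda\beta+3\alpha\lambda^j.$$

The induction step uses $\lambda(4\lambda\beta+\beta)\le4\lambda\beta$. The error of $g\oplus A$ is the sum of these two masses. ∎

### 7.2 Proof of Theorem 1

If $\lambda>1/2$, the claimed bound exceeds $1$ for $C\ge2C_1$. So assume $\lambda\le1/2$.

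Let $k=\lceil\kappa\rceil$ and $\ell=\lceil\kappa-u\rceil_+$. Since $u\ge1$, we have $\ell\le k-1$. Starting from any binary surrogate, run $k$ phases, giving phase $i$ the depth $j_i=(\ell-k+i)_+$. By (2), this takes $k+T(\ell)\le r$ rounds.

Let $\beta_i$ be the expected error after phase $i$. Lemma 1 gives

$$\beta_i\le(\ell+5)\lambda\beta_{i-1}+3\alpha\lambda^{j_i}.$$

Since $\beta_0\le1$ and $j_i+k-i\ge\ell$,

$$\beta_k\le(\ell+5)^k\lambda^k+3\alpha\lambda^\ell\sum_{i=1}^k(\ell+5)^{k-i}\le(\ell+5)^k\big(\lambda^k+\alpha\lambda^\ell\big).$$

Now $\ell+5\le5r$, $\ell+1\le k$ and $\min\{k,u+\ell\}\ge\kappa$. Hence $\beta_k\le2(5C_1r^2\Lambda)^k\eta^\kappa$. ∎

### 7.3 Construction for Theorem 2

From here on, let

$$k=\lfloor\kappa\rfloor,\qquad \ell=(\lfloor\kappa-u\rfloor+1)_+,\qquad p=k-\ell,\qquad s=k+1+T(\ell).$$

Since $u\ge1$, we have $p\ge0$. Both $k+1$ and $u+\ell$ exceed $\kappa$, so (1) forces $r-T(\ell)<k+1$. On the other hand, (2) gives $k+T((\ell-1)_+)\le r$. Therefore

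$$r+1\le s\le r+1+\ell\le3r. \tag{5}$$

Fix $0<\theta\le\eta$, to be chosen below, and put $w_i=\theta^{\kappa-k+i}$ for $0\le i\le k$. Then $w_0\le1$ and $w_k=\theta^\kappa$. If $\ell\ge1$, then also

$$w_{p+1}=\theta^{\kappa-\ell+1}\le\theta^u\le\theta. \tag{6}$$

Let $q$ be a prime power. Every $o(1)$ below refers to $q\to\infty$ with all other parameters fixed, and is uniform over learners.

**Blocks.** One *copy* of the construction consists of disjoint blocks $0,\dots,k$. Each block carries weighted probability measures, called *components*. The labels depend on independent random *secrets*.

*Open blocks* ($i\le p$). The domain is $\{1,2\}\times[0,1]$. The secret is a uniform pair $(t_1,t_2)\in[0,1]^2$, and $f(j,z)=\mathbf 1[z\le t_j]$. The only component is the *main component* $M_i$. It is uniform on the block and has weight $w_i$.

*Concealed blocks* ($i>p$). The domain is $\mathbb F_{q^2}\times\mathbb F_{q^2}$. Fix a bijection between $\mathbb F_{q^2}$ and $\mathbb F_q^2$. The components are as follows.

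- The *background* $U_i$ is uniform on the block and has weight $1$.
- The *main component* $M_i$ has weight $w_i$. Its secret is a uniform affine map $\varphi_i(z)=a_1z+a_0$ over $\mathbb F_{q^2}$, and it is uniform on the graph of $\varphi_i$.
- For $p<j\le i$, the *trap* $L_{i,j}$ has weight $w_j$. Its secret is a uniform affine map $\psi_{i,j}:\mathbb F_q\to\mathbb F_q$. It is uniform on the $q$ points $(z,\varphi_i(z))$ with $z$ in the graph of $\psi_{i,j}$.

In a concealed block, $f=1$ exactly at the points of the graph of $\varphi_i$ that belong to no trap. The total weight $W$ of a copy satisfies $\ell\le W\le3(k+1)$.

**Stages.** Backgrounds have stage $0$. Number the other components $1,\dots,s$ in order of their blocks. Within a block, put the main component first and then the traps in increasing order of $j$. Each positive stage has one secret.

The *nominal label* of a draw $x$ from a component is $f(x)$ in an open block, $1$ for a concealed main component, and $0$ for a background or trap. It differs from $f(x)$ with probability at most $k/q$. A nominally labeled draw from a component of stage $\tau$ can be generated from the secrets of stages at most $\tau$.

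At stage $\tau$, the *guard* of a concealed block is its last trap of stage at most $\tau$. If there is no such trap, the guard is its background. For a surrogate $g$, define

$$v_\tau(g)=\sum_{\nu:\ \mathrm{stage}(\nu)\le\tau}\mathrm{weight}(\nu)\cdot\Pr_{x\sim\nu}[\,g(x)\ne\text{nominal label}\,].$$

**Lemma 2.** The labelings of one copy form a class of VC dimension at most $D=\lceil C_2r\ln(2r)\rceil$, for an absolute constant $C_2$.

**Proof.** Fix $t$ points. A pair of thresholds has at most $(t+1)^2$ traces on them. So does the graph of an affine map, because two of its points determine it. For $\psi_{i,j}$ we take the trace on the first coordinates. These $s$ traces determine the labels, so shattering requires $2^t\le(t+1)^{2s}$. The claim follows from (5). ∎

**Lemma 3.** Fix a stage $\tau\in\{1,\dots,s\}$, lying in block $i$. Fix a surrogate $g$ and the secrets of stages below $\tau$, and draw the remaining secrets from their prior. Put $A=\{g\ne0\}$ and $v=v_\tau(g)$. For a trap $L$, let $G_L$ be the guard of its block at stage $\tau$.

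(a) With probability $1-o(1)$, every trap $L$ of stage above $\tau$ satisfies $L(A)=G_L(A)+o(1)$.

(b) If block $i$ is concealed, then $v\ge w_i/2$ with probability $1-o(1)$. If it is open, then $\Pr[v\le yw_i]\le16y^2$ for all $y>0$, and $\mathbb E[w_i/v]\le8$.

(c) For every value of the secrets,

$$\sum_{L:\ \mathrm{stage}(L)>\tau}\mathrm{weight}(L)\,G_L(A)\le2\theta v .$$

**Proof.** A uniform affine map takes pairwise independent uniform values at distinct arguments. So if a concealed main component $M_{i'}$ has stage at least $\tau$, then $M_{i'}(A)$ has mean $U_{i'}(A)$ and variance at most $q^{-2}$. Likewise, if $L_{i',j}$ has stage at least $\tau$, then given $\varphi_{i'}$, the mass $L_{i',j}(A)$ has mean $M_{i'}(A)$ and variance at most $q^{-1}$. By Chebyshev's inequality, with probability $1-o(1)$ all these masses lie within $q^{-1/4}$ of the stated means. Call this event $\Omega$.

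(a) Let $L$ be a trap of stage above $\tau$ in block $i'$. Either its guard is the background and $M_{i'}$ has stage at least $\tau$, or its guard is the trap of stage exactly $\tau$. In both cases, on $\Omega$, each of $L(A)$ and $G_L(A)$ equals $M_{i'}(A)+o(1)$.

(b) Suppose block $i$ is concealed, with guard $G$. As in (a), $G(A)=M_i(A)+o(1)$ on $\Omega$. The guard has weight at least $w_i$, and $g=0$ outside $A$. Hence, on $\Omega$,

$$v\ge w_iG(A)+w_i\big(1-M_i(A)\big)=w_i-o(1).$$

Suppose block $i$ is open. If $g$ has $M_i$-error at most $y$ against both $(t_1,t_2)$ and $(t_1',t_2')$, then $|t_1-t_1'|+|t_2-t_2'|\le4y$. All such secrets therefore lie in a square of side $4y$, which proves the tail bound. Integrating,

$$\mathbb E[w_i/v]\le\int_0^\infty\min\{1,16z^{-2}\}\,dz=8 .$$

(c) In each block, the traps of stage above $\tau$ have total weight at most $2\theta$ times the weight of the guard. This follows from $\theta\le1/2$ and (6). Each guard $G$ contributes $\mathrm{weight}(G)\,G(A)$ to $v$, so summing over blocks proves the claim. ∎

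### 7.4 Proof of Theorem 2

Take $C$ large enough that $d\ge D$, and set

$$m=\lfloor d/D\rfloor,\qquad\theta=\frac{m}{50n}\le\eta .$$

Use $m$ independent copies on disjoint domains. By Lemma 2, the resulting class has VC dimension at most $mD\le d$. Let $\mathcal P$ be the weighted sum of all components, divided by $mW$. We bound the expected error of an arbitrary learner over the random secrets.

**A modified oracle.** We analyze an oracle that keeps track of which secrets it has read. Every copy is initially *live*, and may later be marked *broken*.

Each pool record is generated by choosing a component in proportion to its weight and drawing a point from it. If the component is a trap or a concealed main component, its copy is marked broken. All other unlabeled draws use no secret.

In round $\tau$, let $\mathcal L_\tau$ be the set of copies that are live when the round starts. To answer a query $g$, put $A=\{g\ne0\}$. The oracle repeatedly chooses a component $\nu$ in proportion to its weight and applies the relevant rule below, until it accepts.

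1. *The copy is not in $\mathcal L_\tau$.* Draw $x\sim\nu$ and accept $(x,f(x))$ if $g(x)\ne f(x)$.
2. *The copy is in $\mathcal L_\tau$ and $\nu$ has stage at most $\tau$.* Draw $x\sim\nu$ with its nominal label $y$, and accept $(x,y)$ if $g(x)\ne y$.
3. *The copy is in $\mathcal L_\tau$ and $\nu$ is a main component of stage above $\tau$.* Mark the copy broken, and then proceed as in rule 2.
4. *The copy is in $\mathcal L_\tau$ and $\nu$ is a trap of stage above $\tau$.* With probability $G_\nu(A)$, mark the copy broken and accept $(x,0)$, where $x\sim\nu(\cdot\mid A)$. If $\nu(A)=0$, use any $x$. With the remaining probability, reject without reading the secret of $\nu$.

If acceptance has probability zero, the oracle returns "none". To decide this it checks the contributions of rules 1, 2 and 4 first. If these all vanish, it marks every copy broken before checking rule 3.

In round $\tau$, this oracle reads a secret of stage above $\tau$ only after marking its copy broken. Which secret it reads next depends only on the values already read and on independent coins. This gives the following property.

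**(I)** At the start of round $\tau$, condition on the past, the learner's coins, all secrets of broken copies, and all secrets of stages below $\tau$. Then the remaining secrets are independent and have their prior distributions.

This conditioning fixes all queries of round $\tau$. Lemma 3 therefore applies to each of them in each live copy. By (5), it also applies to the final output, with $\tau=r+1$.

**Lemma 4.** The true and modified oracles can be coupled, with the same secrets and pool, so that all their answers agree with probability $1-o(1)$.

**Proof.** Consider a query in round $\tau$ of the modified process. If $\mathcal L_\tau$ is empty, the two oracles have the same answer distribution.

Otherwise, given all secrets, each answer distribution is the normalization of a finite measure on labeled points, obtained by summing the weighted accepted parts of the components. The two measures differ for two reasons. Nominal labels contribute a difference of total mass $o(1)$. Rule 4 replaces $\nu(A)$ by $G_\nu(A)$, which by Lemma 3(a) contributes $o(1)$ with probability $1-o(1)$.

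The modified measure has mass at least $v_\tau(g)$ in any one live copy. By Lemma 3(b), for each fixed $0<y<1/2$, this mass is below $yw_k$ with probability at most $16y^2+o(1)$. Letting $q\to\infty$ and then $y\to0$ shows that the expected total variation distance between the two answer distributions is $o(1)$.

Couple the answers maximally, one query at a time, until they first differ. The probability of a difference is at most the sum of these $n$ expectations. ∎

**Lemma 5.** Under the modified oracle, the expected number of copies ever broken is at most $21n\theta+o(1)$.

**Proof.** *The pool.* If $\ell=0$, the pool breaks no copy. Otherwise, the main component and traps of a concealed block have total weight at most $3w_{p+1}$, and $W\ge\ell$. By (6) and $N\le n\eta^{1-u}$, the expected number of copies broken by the pool is at most

$$3N\theta^u\le3n\theta(\theta/\eta)^{u-1}\le3n\theta .$$

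*One query.* Consider a query $g$ in round $\tau$ with $\mathcal L_\tau$ nonempty, and let stage $\tau$ lie in block $i$. Write $v^{(a)}$ for $v_\tau(g)$ in copy $a$. Let $V$ be the total accepted weight, so that $V\ge\sum_{a\in\mathcal L_\tau}v^{(a)}$. By Lemma 3(b), this sum vanishes with probability $o(1)$, so the check for "none" breaks $o(1)$ copies in expectation.

Rule 4 breaks a copy only when it supplies the answer. By Lemma 3(c), this has probability at most $2\theta$.

The components covered by rule 3 have weight at most $2\theta w_i$ in each copy of $\mathcal L_\tau$. Given the secrets, the number of trials is geometric with mean $mW/V$. By Wald's identity and the inequality between harmonic and arithmetic means, the expected number of uses of rule 3 is at most

$$\frac{2\theta w_i|\mathcal L_\tau|}{V}\ \le\ \frac{2\theta}{|\mathcal L_\tau|}\sum_{a\in\mathcal L_\tau}\frac{w_i}{v^{(a)}} . \tag{7}$$

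If block $i$ is open, Lemma 3(b) bounds the expectation of (7) by $16\theta$. If it is concealed, (7) is at most $4\theta$ outside an event of probability $o(1)$, and on that event at most $m$ copies can break.

Each query thus breaks at most $18\theta+o(1)$ copies in expectation. Summing over the queries and adding the pool proves the lemma. ∎

**Completing the proof.** Since $21n\theta=0.42m$, Lemma 5 shows that for large $q$ at least $m/2$ copies are live at the end, in expectation.

Apply (I) and Lemma 3(b) to the output $\hat g$ with $\tau=r+1$, using Jensen's inequality in the open case. In each live copy, the conditional expectation of $v_{r+1}(\hat g)$ is at least $w_k/8-o(1)$. Passing from nominal to true labels costs $o(1)$, and by Lemma 4 so does passing to the true oracle. Hence

$$\mathbb E\,\mathrm{err}(\hat g)\ \ge\ \frac{(m/2)(w_k/8)}{mW}-o(1)\ \ge\ \frac{\theta^\kappa}{48(k+1)}-o(1).$$

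The $o(1)$ is uniform over learners. A single large $q$ therefore gives a class on which every learner has expected error at least $\theta^\kappa/(50(k+1))$ on average over the secrets, and hence for some fixed instance.

Finally, $50(k+1)\le100^\kappa$ because $1\le k\le\kappa$, and $\theta\ge\eta/(100D)$ because $m\ge d/(2D)$. Thus

$$\mathcal E(d,n,N,r)\ge\Big(\frac{\eta}{10^4D}\Big)^\kappa .$$

Since $D=O(r\ln(2r))$, this proves Theorem 2. ∎
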